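# BEST APPROXIMATION BY ALGEBRAIC SUPERPOSITIONS IN $L_p$-SPACES

Claude

*Autonomous unpublished manuscript*

UDC 517.5

We replace the ridge functions in Maiorov's theorem by integrable terms $w(x)g(\Phi(x))$. Here $g$ is any Borel function of $\ell<d$ variables, while the weight $w$ and the map $\Phi$ are freely chosen semialgebraic functions of bounded complexity. For natural $r$ and $1\le q\le p\le\infty$, sums of $n$ such terms approximate the Sobolev class $W_p^r$ in $L_q(B^d)$ with the exact order $n^{-r/(d-\ell)}$. For $p<q$, we find the order up to logarithmic factors, provided that the complexity bound is at least $2d$ and that $r>d(1/p-1/q)$ when $q\le2$, or $r\ge5d$ when $q>2$.

## 1. Introduction

This paper concerns approximation by sums of superpositions with unrestricted outer functions. Let $B^d$ be the unit ball in $\mathbb R^d$ and let $\|\cdot\|_q$ be the norm of $L_q=L_q(B^d)$. For natural $r$, put

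$$W_p^r=\Big\{f:\ \|f\|_{W_p^r}:=\|f\|_p+\sum_{|\alpha|=r}\|\partial^\alpha f\|_p\le1\Big\},\qquad e(W,V)_q=\sup_{f\in W}\inf_{h\in V}\|f-h\|_q .$$

Fix $1\le\ell<d$ and write $k=d-\ell$. Let $R_n^\ell$ consist of the sums of $n$ integrable ridge functions $g(Ax)$, where $A:\mathbb R^d\to\mathbb R^\ell$ is linear. It is known that

$$e(W_p^r,R_n^\ell)_q\asymp n^{-r/(d-\ell)},\qquad 1\le q\le p\le\infty. \tag{1}$$

For $\ell=1$, this was proved by Maiorov [12] for $p=q=2$ and by Gordon, Maiorov, Meyer, and Reisner [9] for $q\ge2$. The whole range is the main theorem of Maiorov [14]. Geuchen, Salanevich, Schavemaker, and Voigtlaender [8] repaired a gap in [14] and proved (1) for every $\ell$. Maiorov [13] obtained the order $n^{-r/(d-1)}$ in $L_2$ for sums of radial functions. Konovalov, Leviatan, and Maiorov [10] treated $R_n^1$ for $p<q=2$.

General linear superpositions $\sum w_i(x)g_i(\varphi_i(x))$ arose in connection with Hilbert's thirteenth problem. Vitushkin and Henkin [18] showed that they are nowhere dense among continuous functions on a plane domain if the continuous $w_i$ and the continuously differentiable $\varphi_i$ are *fixed*. We find rates of approximation when the weights and inner functions are semialgebraic and *depend on the approximated function*.

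Let $\mathcal A_D$ be the set of functions $\varphi:B^d\to\mathbb R$ with the following property. There are nonzero polynomials $G(x)$ and $F(x,t)$ of degree at most $D$ such that, on the set $\{G\ne0\}$, the function $\varphi$ is continuous and $F(x,\varphi(x))=0$.

Every semialgebraic function lies in $\mathcal A_D$ for some $D$ depending only on $d$ and on the number and degrees of the polynomials describing its graph [2]. Examples are rational functions, distances to algebraic sets, indicators of polyhedra, splines with free knots, and ReLU networks of fixed size. Poles and jumps are allowed, and no coefficient is bounded.

A *term* is a function

$$w(x)\,g(\varphi_1(x),\dots,\varphi_\ell(x))\in L_1,\qquad w,\varphi_1,\dots,\varphi_\ell\in\mathcal A_D,$$

where $g:\mathbb R^\ell\to\mathbb R$ is any Borel function. Let $S_n=S_n(\ell,D)$ be the set of sums of $n$ terms. It contains $R_n^\ell$ already for $D=1$.

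**Theorem 1.** *Let $1\le\ell<d$, let $r$ and $D$ be natural numbers, and let $1\le q\le p\le\infty$. Then*

$$e(W_p^r,S_n)_q\asymp n^{-r/(d-\ell)} .$$

Thus the order in (1) holds for every class lying between $R_n^\ell$ and $S_n$. The second theorem covers the remaining pairs $(p,q)$.

**Theorem 2.** *Let $1\le\ell<d$, $D\ge2d$, and $1\le p<q\le\infty$. Put*

$$\sigma=\Big(\frac1p-\max\Big\{\frac1q,\frac12\Big\}\Big)_+,\qquad \kappa=\frac{r-\ell\sigma}{d-\ell}.$$

*Assume that the natural number $r$ satisfies $r>d\sigma$ if $q\le2$, and $r\ge5d$ if $q>2$. Then, for $n\ge2$,*

$$c\,n^{-\kappa}(\ln n)^{-\sigma}\le e(W_p^r,S_n)_q\le C\,n^{-\kappa}(\ln n)^{C_0},$$

*where $C_0=0$ if $q\le2$.*

For $\ell=1$ and $p<q=2$, ridge functions give the order $n^{-(r-d\sigma)/(d-1)}$ [10]. In that case $S_n$ is better by a power of $n$, in contrast to Theorem 1. We do not determine the exact logarithmic factors in Theorem 2, nor the order for $q>\max\{p,2\}$ and $r<5d$. Proposition 1 below shows that Theorem 1 fails for compact analytic families of inner functions.

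The proof is arranged as follows. Section 2 contains the main step: the moments of order at most $s$ of a term lie, after an arbitrarily small perturbation, in an algebraically parametrized subspace of dimension $O(s^\ell)$. We borrow continuation in the exponent of $b^\lambda$ from Bernstein [1], and elimination by counting dimensions from the theory of holonomic functions [1, 11, 20].

In Section 3, we pass to finite dimension. The use of Warren's theorem and signed bumps follows Maiorov [12, 14], and our smoothing operator plays the part of the quasi-projection in [8]. The duality argument for random vectors comes from the theory of widths (see [16]).

Section 4 prepares the upper bounds. It uses random selection of frequencies, familiar from trigonometric approximation (cf. [6, 15]), Córdoba's $L_4$ argument [3], and repeated truncation as in [4]. The theorems are proved in Section 5. The Appendix states the known facts that we need.

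Throughout, $c,C,C_0,\dots$ depend only on $d,\ell,D,r,p,q$, and $\asymp$ means two-sided inequalities with such constants. The $\ell_q$-norm and distance in $\mathbb R^M$ are written $|\cdot|_q$ and $\operatorname{dist}_q$.

## 2. Moments of the Class $S_n$

We first show that the weight and the inner functions satisfy a differential system with polynomial coefficients.

**Lemma 1.** *Let $w,\varphi_1,\dots,\varphi_\ell\in\mathcal A_D$ and $\rho=(D+1)^{\ell+1}$. These functions are smooth on an open set $U\subset B^d$ of full measure for which the following holds. There are a smooth column $E:U\to\mathbb R^\rho$ with first entry $w$, a polynomial $b$, and polynomial $\rho\times\rho$ matrices $A_j$, $B_{ji}$ such that $b>0$ in $U$, $b=0$ on $\partial U$, the column $bE$ is bounded, and*

$$b\,\partial_jE=A_jE,\qquad b\,(\partial_j\varphi_i)E=B_{ji}E\qquad(1\le j\le d,\ 1\le i\le\ell). \tag{2}$$

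*All these polynomials have degree at most $D_1=D_1(d,\ell,D)$.*

**Proof.** Put $\varphi_0=w$, and let $F_i,G_i$ correspond to $\varphi_i$. We may take $F_i$ square-free. Its degree in $t$ is positive; let $a_i(x)$ be its leading coefficient. The resultant $\Delta_i(x)$ of $F_i$ and $\partial_tF_i$ is a nonzero polynomial, and

$$\Delta_i=M_iF_i+N_i\,\partial_tF_i$$

with polynomials $M_i,N_i$ of bounded degree. Put

$$\beta=\prod_{i=0}^\ell G_ia_i\Delta_i,\qquad U=\{|x|<1:\ \beta(x)\ne0\}.$$

On $U$, the function $\varphi_i$ is a continuous simple root of $F_i$. By the implicit function theorem, it is smooth, and

$$\Delta_i\,\partial_j\varphi_i=-(N_i\,\partial_jF_i)(x,\varphi_i).$$

Cauchy's bound for roots shows that $a_i\varphi_i$ is bounded.

Let the entries of $E$ be the products $\varphi_0^{m_0}\cdots\varphi_\ell^{m_\ell}$ with $0\le m_i\le D$. The entries of $\beta\,\partial_jE$ and $\beta(\partial_j\varphi_i)E$ are polynomials of bounded degree in $x,\varphi_0,\dots,\varphi_\ell$. The equation $F_i=0$ expresses $a_i\varphi_i^{D+1}$ through lower powers of $\varphi_i$. Hence, after multiplication by a bounded power of $\beta$, these entries become combinations of the entries of $E$ with polynomial coefficients of bounded degree. It remains to take $b=(1-|x|^2)\beta^{2L}$ with a sufficiently large $L=L(d,\ell,D)$. ∎

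Let $\mathcal P_s$ be the space of polynomials in $x$ of degree at most $s$. For $h\in L_1$, put

$$\mu(h)=\Big(\int_{B^d}x^\alpha h(x)\,dx\Big)_{|\alpha|\le s}.$$

**Lemma 2.** *For every $s\ge2$, there is a family $\mathcal W$ of at most $s^C$ matrices, whose entries are polynomials of degree at most $s^C$ in $\theta\in\mathbb R^\nu$, $\nu\le C$, with the following property. Every term is an $L_1$-limit of functions $\tilde h$, for each of which there are $W\in\mathcal W$ and $\theta$ with*

$$\mu(\tilde h)\in\operatorname{range}W(\theta),\qquad \operatorname{rank}W(\theta)\le Cs^\ell .$$

**Proof.** Let $h=w\,g(\Phi)$, where $\Phi=(\varphi_1,\dots,\varphi_\ell)$, and apply Lemma 1. The parameter $\theta$ consists of a real number $\lambda$ and all coefficients of $b,A_j,B_{ji}$. We shall take $\tilde h=b^\lambda h$.

*Step 1. Derivatives as polynomial matrices.* Let $v$ be a row of $\rho$ real polynomials in $x$ and $\zeta=(\zeta_1,\dots,\zeta_\ell)$. By (2), for all $\zeta\in\mathbb C^\ell$,

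$$\partial_j\big(b^\lambda e^{\zeta\cdot\Phi}vE\big)=b^{\lambda-1}e^{\zeta\cdot\Phi}\Big(b\,\partial_jv+\lambda(\partial_jb)v+vA_j+\sum_i\zeta_ivB_{ji}\Big)E .$$

Let $\Gamma=\{0,\dots,s-1\}^d$. Given $\gamma\in\Gamma$ and $P\in\mathcal P_s$, apply this rule $|\gamma|$ times in a fixed order, starting with $v=(P,0,\dots,0)$. Multiply the resulting row by $b^{ds-|\gamma|}$ and call the product $T_\gamma P$. Then

$$\partial^\gamma\big(P\,b^\lambda w\,e^{\zeta\cdot\Phi}\big)=b^{\lambda-ds}e^{\zeta\cdot\Phi}\,(T_\gamma P)E\quad\text{in }U. \tag{3}$$

The linear map $T_\gamma$ takes values in the space $Y$ of rows of polynomials in $(x,\zeta)$ of degree at most $s+ds(D_1+1)$. Thus

$$\dim Y\le Cs^{d+\ell}. \tag{4}$$

The construction of $T_\gamma$ makes sense for every $\theta$. In monomial bases, its entries are polynomials in $\theta$ of degree at most $2ds$.

Order $\Gamma$ lexicographically and put $Y_\gamma=\sum_{\gamma'>\gamma}T_{\gamma'}\mathcal P_s$. We claim that, for all but finitely many $\lambda>0$ and all $\gamma\in\Gamma$,

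$$T_\gamma P\in Y_\gamma\quad\Longrightarrow\quad\int_U P\,b^\lambda h\,dx=0. \tag{5}$$

*Step 2. Proof of (5) for $\lambda>ds+2$.* If $T_\gamma P\in Y_\gamma$, then (3) gives polynomials $P_{\gamma'}\in\mathcal P_s$, with $P_\gamma=P$, such that

$$\sum_{\gamma'\ge\gamma}\partial^{\gamma'}\big(P_{\gamma'}b^\lambda w\,e^{\zeta\cdot\Phi}\big)=0\quad\text{in }U.$$

Take $\zeta$ purely imaginary. Since $bE$ is bounded, all the derivatives in (3) are $O(b)$, and so they tend to zero at $\partial U$. We may therefore integrate by parts without boundary terms, on each interval of a coordinate line in $U$.

Multiply the identity by $x^\gamma$ and integrate. Since $\partial^{\gamma'}x^\gamma=0$ for $\gamma'>\gamma$, we obtain

$$\int_UP\,b^\lambda w\,e^{\zeta\cdot\Phi}dx=0 .$$

Thus the image under $\Phi$ of the finite signed measure $Pb^\lambda w\,dx$ has zero Fourier transform, and so it vanishes. This proves (5) for bounded $g$. For general $g$, apply this to $g\mathbf 1_{\{|g|\le t\}}$ and let $t\to\infty$. Dominated convergence applies because $h\in L_1$.

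*Step 3. Continuation in $\lambda$.* Keep $b,A_j,B_{ji}$ fixed. Assertion (5) says that the row $(\mu(b^\lambda h)^\top,0,\dots,0)$ lies in the row space of the block matrix $(T_{\gamma'})_{\gamma'\ge\gamma}$. The entries of this matrix are polynomials in $\lambda$, so it has its maximal rank $R$ for all but finitely many $\lambda$.

Adjoin the row to the matrix. By Step 2, all minors of order $R+1$ of the enlarged matrix vanish for large $\lambda$. They are analytic for $\operatorname{Re}\lambda>0$, because $b$ is positive and bounded on $U$ and $h\in L_1$. Hence they vanish for all $\lambda>0$. This gives (5) whenever the rank equals $R$.

*Step 4. Counting dimensions.* The $s^d$ numbers

$$\dim(Y_\gamma+T_\gamma\mathcal P_s)-\dim Y_\gamma,\qquad\gamma\in\Gamma,$$

have a telescoping sum, which is at most $\dim Y$. By (4), one of them is at most $Cs^\ell$. Fix such a $\gamma$, and let $\pi$ be the orthogonal projector onto $Y_\gamma^\perp$. Then $\operatorname{rank}\pi T_\gamma\le Cs^\ell$. By (5), the vector $\mu(b^\lambda h)$ is orthogonal to $\ker\pi T_\gamma$, so it lies in the range of $T_\gamma^\top\pi$.

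With $Q_j$ defined in (A.1), let $\mathcal W$ consist of the matrices

$$T_\gamma^\top\,Q_j\Big(\sum_{\gamma'>\gamma}T_{\gamma'}T_{\gamma'}^\top\Big),\qquad\gamma\in\Gamma,\quad0\le j\le\dim Y .$$

Their number and their degrees in $\theta$ are at most $s^C$. For $j=\dim Y_\gamma$, the displayed matrix is a nonzero multiple of $T_\gamma^\top\pi$. Finally, $b^\lambda h\to h$ in $L_1$ as $\lambda\downarrow0$. ∎

## 3. Discretization of the Class $S_n$

In this section, $1\le q\le2$. For integers $1\le K\le M$, define a random vector $\varepsilon\in\mathbb R^M$ as follows. Fix $K$ disjoint groups of $\lfloor M/K\rfloor$ coordinates. Independently in each group, choose one coordinate uniformly and give it a random sign. All other coordinates are zero.

**Lemma 3.** *There is $\eta=\eta(q)\in(0,1)$ with the following property. Let $V\subset\mathbb R^M$ be a subspace with $\dim V\le M/100$, and let $K=M$ if $q=1$. Then*

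$$\mathbf P\{\operatorname{dist}_q(\varepsilon,V)\le\eta K^{1/q}\}\le e^{-\eta K}.$$

**Proof.** Let $q=1$. If $|\varepsilon-y|_1\le M/10$, then $\varepsilon$ differs from $\operatorname{sgn}y$ in at most $M/10$ places. By (A.3), the number of sign vectors within this distance of $V$ is at most $2^{(H(0.01)+H(0.1))M}\le2^{0.6M}$. So $\eta=1/10$ works.

Let $q>1$ and $q'=q/(q-1)\ge2$. Let $\pi$ be the orthogonal projector onto $V^\perp$, and put $m=\lfloor M/K\rfloor$. Since $Km\ge M/2$,

$$\mathbf E\langle\varepsilon,\pi\varepsilon\rangle\ge(Km-\dim V)/m\ge K/2 .$$

Condition on the support $I$ of $\varepsilon$. Khinchin's inequality and the bound $\sum_j\pi_{ij}^2\le1$ give

$$\mathbf E\big(|\pi\varepsilon|_{q'}^{q'}\,\big|\,I\big)\le C\sum_i\Big(\sum_{j\in I}\pi_{ij}^2\Big)^{q'/2}\le C\sum_i\sum_{j\in I}\pi_{ij}^2\le CK .$$

We also have $\langle\varepsilon,\pi\varepsilon\rangle\le\operatorname{dist}_q(\varepsilon,V)\,|\pi\varepsilon|_{q'}$. By Hölder's inequality, there is $a=a(q)>0$ such that

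$$\big(\mathbf E\operatorname{dist}_q(\varepsilon,V)^q\big)^{1/q}\ge2aK^{1/q}.$$

Let $\mathcal E$ be the set of outcomes with $\operatorname{dist}_q(\varepsilon,V)\le aK^{1/q}$. We may assume that it is nonempty. Let $\tau(\varepsilon)$ be the least number of groups in which $\varepsilon$ differs from an element of $\mathcal E$. Then

$$\operatorname{dist}_q(\varepsilon,V)\le aK^{1/q}+2\tau(\varepsilon)^{1/q},$$

and so $\mathbf E\tau\ge(a/2)^qK$. By (A.4), $\mathbf P(\mathcal E)=\mathbf P\{\tau=0\}\le\exp(-2(a/2)^{2q}K)$. ∎

From now on, $\eta$ is this constant, $N\ge2$ is an integer, and $M=N^d$.

**Lemma 4.** *There are smooth functions $\omega_1,\dots,\omega_M$ and polynomials $P_1,\dots,P_M$ of degree at most $CN$ with the following property. If $f_y=\sum y_i\omega_i$ and $\Lambda u=\big(\int_{B^d}uP_i\big)_{i=1}^M$, then, for $y\in\mathbb R^M$ and $u\in L_q$,*

$$\|f_y\|_{W_p^r}\le CN^{r-d/p}|y|_p,\qquad|\Lambda u|_q\le CN^{d/q}\|u\|_q,\qquad|\Lambda f_y-y|_q\le\frac\eta4|y|_q. \tag{6}$$

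**Proof.** Divide the cube with center $0$ and side $d^{-1/2}$ into $M$ cubes with side $\tau=d^{-1/2}/N$ and centers $z_i$. Fix a smooth $\omega$ supported in $(-1/2,1/2)^d$, with $0\le\omega\le1$ and $\omega=1$ on $[-1/4,1/4]^d$. Put $\omega_i(x)=\omega((x-z_i)/\tau)$. The supports are disjoint, which gives the first inequality.

For odd $m$, the Chebyshev polynomial $\cos(m\arccos t)$ is odd. Hence

$$J(t)=c_m\,t^{-2}\cos^2\big(m\arccos(t/2)\big)$$

is a polynomial of degree $2m-2$. Choose $c_m$ so that $\int_{-2}^2J=1$. For $t=2\sin\vartheta$, we have $J(t)=c_m\sin^2(m\vartheta)/t^2$. It follows that $c_m\le C/m$ and

$$0\le J(t)\le C\min\{m,\,1/(mt^2)\},\qquad|t|\le2. \tag{7}$$

Put $P(x)=\prod_jJ(x_j)$ and $P_i(x)=P(x-z_i)$. By (7), we can choose an odd $m$ with $N\le m\le CN$ such that the integral of $P$ over $[-\tau/4,\tau/4]^d$ is at least $1-\eta/8$.

On $B^d$, we have $P_i\ge0$ and, by (7), $\sum_iP_i\le CN^d$. Also $\int_{B^d}P_i\le1$. Hölder's inequality now gives the second inequality in (6).

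Finally, $\int P_i\omega_j$ is nonnegative and depends only on $z_j-z_i$. Its value at zero is at least $1-\eta/8$, and its values over all these differences sum to at most $1$. Young's inequality for sequences gives the third inequality. ∎

**Lemma 5.** *There is a family $\mathcal V$ of at most $N^{C_1n}$ subspaces of $\mathbb R^M$, each of dimension at most $C_1nN^\ell$, such that every $h\in S_n$ satisfies*

$$\min_{V\in\mathcal V}\operatorname{dist}_1(\Lambda h,V)\le M^{-2}|\Lambda h|_1. \tag{8}$$

**Proof.** We have $\Lambda=Z\mu$ for a fixed matrix $Z$ and some $s\le CN$. Apply Lemma 2 to each term of $h$. Then $\Lambda h$ is a limit of vectors lying in the ranges of matrices

$$A(\theta)=Z\,\big(W_1(\theta_1),\dots,W_n(\theta_n)\big),\qquad W_i\in\mathcal W,\quad\theta\in\mathbb R^{\nu n},$$

of rank at most $CnN^\ell$.

Fix $W_1,\dots,W_n$ and such a rank $j$. There are at most $N^{Cn}$ choices. Whenever $A(\theta)$ has rank $j$, formula (A.1) shows that the orthogonal projector onto its range is

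$$\pi(\theta)=I-Q_j(AA^\top)/c_j(AA^\top),$$

and the denominator has sign $(-1)^j$. Consider the polynomials

$$Q_j(AA^\top)_{uv}-t\,c_j(AA^\top),\qquad1\le u,v\le M,\quad t\in M^{-3}\mathbb Z\cap[-1,1].$$

Their number and their degrees in $\theta$ are at most $N^C$. By (A.2), they have at most $N^{Cn}$ sign vectors.

For each sign vector attained at a parameter of rank $j$, choose one such parameter $\theta'$ and put $\operatorname{range}A(\theta')$ in $\mathcal V$. If $\theta$ has rank $j$ and the same sign vector, then the entries of $\pi(\theta)$ and $\pi(\theta')$ differ by at most $M^{-3}$. Hence

$$|y-\pi(\theta')y|_1\le M^{-2}|y|_1\qquad\text{for }y\in\operatorname{range}A(\theta).$$

Since $\mathcal V$ is finite, inequality (8) passes to the limit. ∎

## 4. Approximation by Ridge Functions and Their Restrictions to Boxes

Write $x=(x',x'')\in\mathbb R^\ell\times\mathbb R^k$. We start with the standard device of merging directions.

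**Lemma 6.** *Let $A:\mathbb R^d\to\mathbb R^\ell$ be linear. Let $\alpha$ run over the multiindices supported in a set $I\subset\{1,\dots,d\}$ whose entries are at most $L$. For any continuous $H_\alpha$, the function $\sum_\alpha x^\alpha H_\alpha(Ax)$ lies in the uniform closure of $R_m^\ell$, where $m=(L+1)^{|I|}$.*

**Proof.** Let $\tilde H_\alpha$ be the $|\alpha|$-fold integral of $H_\alpha$ in its first variable. As $\tau\to0$,

$$\tau^{-|\alpha|}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\tilde H_\alpha\big(Ax+\tau(\beta\cdot x)e_1\big)\to x^\alpha H_\alpha(Ax)$$

uniformly on $B^d$. Sum over $\alpha$ and collect the summands with the same $\beta$. ∎

**Lemma 7.** *Let $D\ge2d$, $1\le p\le t\le2$, and $\sigma=1/p-1/t$. Let $r'$ be an integer with $0\le r'<r-d\sigma$. For $f\in W_p^r$ and $N=2^{j_0}$, there is $h$ in the uniform closure of $S_m$, $m\le CN^k$, such that*

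$$\|f-h\|_{W_t^{r'}}\le CN^{-(r-r'-\ell\sigma)} .$$

*For $r'=0$, the norm is that of $L_t$.*

**Proof.** Use the spline expansion (A.6). At level $j$, group the coefficients $c_{j,i}$, $i=(i',i'')$, into *columns* with fixed $i''\in\mathbb Z^k$. There are at most $C2^{jk}$ columns.

The contribution of one column has the form $\sum_Q\mathbf 1_Q(x'')P_Q(x'')g(x')$. Here $Q$ runs over a bounded number of cubes, the polynomials $P_Q$ have bounded degree, and $g$ is continuous. Since $\mathbf 1_Q\in\mathcal A_{2d}$, Lemma 6 shows that a column is a uniform limit of sums of a bounded number of terms.

Choose $a>0$ with $a\sigma<r-r'-d\sigma$, and put $n_j=N^k2^{-a(j-j_0)}$. Let $h$ be the sum of all columns of levels $j\le j_0$ and, for each $j>j_0$, of the $\lfloor n_j\rfloor$ columns with the largest $\ell_p$-norms. This uses at most $CN^k$ columns.

Each omitted column of level $j$ has $\ell_p$-norm at most $n_j^{-1/p}|c_j|_p$. So the omitted coefficients of that level have $\ell_t$-norm at most $n_j^{-\sigma}|c_j|_p$. The supports of the splines of one level have bounded overlap, and therefore

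$$\|f-h\|_{W_t^{r'}}\le C\sum_{j>j_0}2^{j(r'-d/t)}\,n_j^{-\sigma}\,2^{-j(r-d/p)}\le CN^{-k\sigma}N^{-(r-r'-d\sigma)} .$$

This is the required bound, since $d-k=\ell$. ∎

The next two lemmas are needed only for $q>2$. Let $\mathcal T_N$ be the space of complex trigonometric polynomials with frequencies $\xi\in\mathbb Z^d$, $|\xi|_\infty\le N$. Norms of periodic functions are taken over the torus with normalized measure. A *slab* is the set of points within $\ell_\infty$-distance $1$ of an $\ell$-dimensional linear subspace. Put $J=\lceil(d-1)/k\rceil$.

For $0<|\xi_1|=|\xi|_\infty\le N$, define the *slope* $a=(a_2,\dots,a_d)$ of $\xi$ by $a_j=\lfloor N\xi_j/\xi_1\rfloor$. Then $\xi$ is determined by $\xi_1$ and $a$, and

$$|a_j|\le N,\qquad|\xi_j-a_j\xi_1/N|\le1. \tag{9}$$

Fixing $k$ coordinates of the slope confines $\xi$ to a slab. The same applies with any coordinate in place of the first. So $d(2N+1)^k$ slabs cover all frequencies of $\mathcal T_N$.

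**Lemma 8.** *Let $N\ge2$, $0<\delta\le1$, and $f\in\mathcal T_N$. There is $h\in\mathcal T_N$, with spectrum in at most $C\delta N^k\ln N$ slabs, such that*

$$\|f-h\|_\infty\le C\delta^{-(3J+1)/2}(\ln N)^{d+1}\|f\|_2 .$$

**Proof.** Let $\|f\|_2\le1$. We first find $h_0\in\mathcal T_N$, with spectrum in at most $C\delta N^k$ slabs, for which

$$\|f-h_0\|_4^4\le\Theta^2,\qquad\Theta^2:=C\delta^{-3J-1}\ln N. \tag{10}$$

Leave the constant term in the error, and split the other frequencies into $d$ parts according to a coordinate of largest modulus. It suffices to treat the part with $|\xi_1|=|\xi|_\infty$. Write it as $\sum_af_a$ according to the slope, and put $m_b=\sum_{a:\,a_2=b}\|f_a\|_2^2$.

At most $\delta N$ values of $b$ have $m_b>1/(\delta N)$. Put all $f_a$ with these values of $a_2$ in $h_0$. This takes at most $C\delta N^k$ slabs. Sums below run over the remaining slopes.

By (9), a given frequency has at most $CN/(1+|a_2-a_2'|)$ representations $\xi+\xi'$ with slopes $a$ and $a'$. Indeed, its first two coordinates confine $\xi_1$ to an interval of this length. By the Parseval identity and the Cauchy–Schwarz inequality,

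$$\int\Big(\sum_a|f_a|^2\Big)^2=\sum_{a,a'}\|f_af_{a'}\|_2^2\le\sum_{b,b'}\frac{CN\,m_bm_{b'}}{1+|b-b'|}\le C\delta^{-1}\ln N. \tag{11}$$

Cover $\{2,\dots,d\}$ by sets $I_1,\dots,I_J$ of $k$ elements. For each $i$, select each possible value of $a|_{I_i}$ with probability $\delta$, making all choices independently. Put $\chi_i=1-1/\delta$ at selected values and $\chi_i=1$ elsewhere, and let

$$u=\sum_af_a\prod_{i=1}^J\chi_i(a|_{I_i}).$$

The spectrum of $\sum_af_a-u$ lies in the selected slabs, whose expected number is at most $C\delta N^k$.

The variables $\chi_i(z)$ have mean zero, second moment at most $\delta^{-1}$, and fourth moment at most $\delta^{-3}$. Hence, for any numbers $c_z$,

$$\mathbf E\Big|\sum_zc_z\chi_i(z)\Big|^4\le4\delta^{-3}\Big(\sum_z|c_z|^2\Big)^2 .$$

Apply this successively for $i=1,\dots,J$, using Minkowski's inequality after each step. The restrictions $a|_{I_i}$ determine $a$, so

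$$\mathbf E|u(x)|^4\le(4\delta^{-3})^J\Big(\sum_a|f_a(x)|^2\Big)^2 .$$

By Markov's inequality, for some outcome both $\|u\|_4^4$ and the number of selected slabs are at most three times their means. Together with (11), this proves (10).

Now put $v=f-h_0$ and $v'=v\mathbf 1_{\{|v|>2\Theta\}}$. By (10), $\|v'\|_2\le1/2$. The Fourier projector $\Pi$ onto $\mathcal T_N$ has norm at most $C(\ln N)^d$ in $L_\infty$. Thus

$$f=h_0+\Pi(v-v')+\Pi v',\qquad\|\Pi(v-v')\|_\infty\le C\Theta(\ln N)^d,\qquad\|\Pi v'\|_2\le\tfrac12 .$$

Repeat the construction for $\Pi v'$, and so on. The bounds on the middle summands form a geometric series. After $C\ln N$ steps, the remainder has $L_2$-norm at most $(2N+1)^{-d/2}$, and hence uniform norm at most $1$. ∎

**Lemma 9.** *Let $f\in W_2^{4d}$ and let $N\ge2$ be a power of two. There is $h\in R_m^\ell$, with $m\le CN^k(\ln N)^{d+2}$, such that*

$$\|f-h\|_\infty\le CN^{-4d}(\ln N)^{d+1}.$$

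**Proof.** By (A.5), extend $f$ to a $2\pi$-periodic function of comparable norm. Its frequencies with $|\xi|_\infty\le N$ lie in $CN^k$ slabs. Those with $|\xi|_\infty>N^2$ contribute at most $CN^{2(d/2-4d)}\le CN^{-4d}$ in the uniform norm.

For $1\le j\le\log_2N$, the part with $2^{j-1}N<|\xi|_\infty\le2^jN$ has $L_2$-norm at most $C(2^jN)^{-4d}$. Apply Lemma 8 to it with degree $2^jN$ and $\delta=2^{-jk}$. Since $kJ\le d+k-2$, we have $k(3J+1)/2\le4d-1$. The errors therefore sum to at most $CN^{-4d}(\ln N)^{d+1}$.

We obtain $t\in\mathcal T_{N^2}$ that approximates $f$ with the required error and has spectrum in $CN^k(\ln N)^2$ slabs. Since $\|t\|_2\le C$, the moduli of its Fourier coefficients sum to at most $CN^d$.

Assign each frequency $\xi$ of $t$ to one of these slabs. Write $\xi=\xi'+\xi''$, where $\xi'$ lies in the subspace of the slab and $|\xi''|_\infty\le1$. Replace $e^{i\xi''\cdot x}$ by its Taylor polynomial of degree $L\le C\ln N$, with error at most $N^{-5d}$ on $B^d$. The real part of the contribution of each slab now has the form considered in Lemma 6. Each slab thus needs at most $(L+1)^d$ ridge functions. ∎

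## 5. Proofs of Theorems 1 and 2

**Lower bounds.** First let $1\le q\le2$. Take $N=\lceil C_2n^{1/k}\rceil$ and $M=N^d$. For a sufficiently large $C_2$,

$$C_1nN^\ell\le M/100,\qquad M\ge4/\eta,\qquad K_0:=\lfloor C_1\eta^{-1}n\ln N\rfloor+1\le M .$$

Put $K=M$ if $q=1$, and $K=K_0$ otherwise. Then $|\mathcal V|e^{-\eta K}<1$. By Lemma 3, there is a vector $\varepsilon$ with exactly $K$ nonzero entries, all equal to $\pm1$, such that

$$\operatorname{dist}_q(\varepsilon,V)>\eta K^{1/q}\qquad\text{for all }V\in\mathcal V. \tag{12}$$

Suppose that $h\in S_n$ and $|\varepsilon-\Lambda h|_q\le\eta K^{1/q}/2$. Then $|\Lambda h|_1\le2M$. By (8), the vector $\Lambda h$ lies within $2/M\le\eta/2$ of some $V\in\mathcal V$, contrary to (12). Hence, by (6), every $h\in S_n$ satisfies

$$CN^{d/q}\|f_\varepsilon-h\|_q\ge|\Lambda f_\varepsilon-\Lambda h|_q\ge\eta K^{1/q}/4 .$$

The class $S_n$ is closed under multiplication by scalars. Normalizing $f_\varepsilon$ by means of (6), we get

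$$e(W_p^r,S_n)_q\ge cN^{-r}(M/K)^{1/p-1/q}. \tag{13}$$

For $q=1$, the right-hand side is at least $cn^{-r/k}$. By Hölder's inequality, this bound holds for all $p$ and $q$. It is the lower bound in Theorem 1, and in Theorem 2 when $p\ge2$.

For $p<q\le2$ and $n\ge2$, we have $M/K\asymp N^\ell/\ln n$. So (13) gives $cn^{-\kappa}(\ln n)^{-\sigma}$. For $p<2<q$, use the bound for $q=2$.

**Upper bound in Theorem 1.** This follows from (1), and it also has a short direct proof. A polynomial of degree $s$ has the form $\sum_\alpha(x'')^\alpha H_\alpha(x')$. By Lemma 6, it lies in the uniform closure of $R_n^\ell$ if $(s+1)^k\le n$. Now apply (A.5) with $s\asymp n^{1/k}$.

Here and below, bounded values of $n$ are covered by the embedding of $W_p^r$ in $L_q$.

**Upper bound in Theorem 2.** For $q\le2$, apply Lemma 7 with $t=q$, $r'=0$, and $N\asymp n^{1/k}$.

Let $q>2$. Replacing $p$ by $\min\{p,2\}$ does not change $\sigma$, so we may assume that $p\le2$. Since $r\ge5d$ and $\sigma\le1/2$, Lemma 7 applies with $t=2$ and $r'=4d$. It gives $h$ with

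$$\|f-h\|_{W_2^{4d}}\le CN^{-(r-4d-\ell\sigma)} .$$

Apply Lemma 9 to $f-h$. Altogether, $CN^k(\ln N)^{d+2}$ terms give a uniform error of at most $CN^{-(r-\ell\sigma)}(\ln N)^{d+1}$. It remains to choose $N\asymp n^{1/k}(\ln n)^{-(d+2)/k}$. Both theorems follow. ∎

We finish by showing that analytic dependence on a compact parameter cannot replace the algebraic hypothesis, even for linear outer functions.

**Proposition 1.** *For any positive numbers $\delta_1,\delta_2,\dots$, there is an entire function $\varphi(x,\theta)$ of $d+1$ variables, real for real arguments, with the following property. For infinitely many $n$, the uniform deviation of $W_\infty^r$ from the set of sums $\sum_{i=1}^nc_i\varphi(\cdot,\theta_i)$, where $c_i\in\mathbb R$ and $\theta_i\in[0,1]$, is at most $\delta_n$.*

**Proof.** Put $m_1=1$. Given $m_j$, choose a finite uniform $\delta_{m_j+1}/2$-net of polynomials for $W_\infty^r$. By Lagrange interpolation, there is a polynomial $P_j(x,\theta)$ such that each element of the net equals $P_j(\cdot,\theta)$ for some $\theta\in[1/2,1]$. Choose $m_{j+1}>m_j+\deg_\theta P_j$, and put

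$$\varphi(x,\theta)=\sum_ja_j\theta^{m_j}P_j(x,\theta).$$

Let $a_j>0$ decrease so fast that the series converges locally uniformly in $\mathbb C^{d+1}$ and that its tail after the $j$th summand is at most $a_j2^{-m_j}\delta_{m_j+1}/2$ in modulus on $B^d\times[0,1]$.

The sum $\psi_j$ of the first $j-1$ summands is the Taylor polynomial of $\varphi$ in $\theta$ of order $m_j-1$. It is therefore a uniform limit of Lagrange interpolants of $\varphi$ with $m_j$ nodes tending to zero. For $\theta\in[1/2,1]$, the function

$$\big(\varphi(\cdot,\theta)-\psi_j(\cdot,\theta)\big)/(a_j\theta^{m_j})$$

is thus a uniform limit of admissible sums with $n=m_j+1$. It differs from $P_j(\cdot,\theta)$ by at most $\delta_n/2$. ∎

## 6. Appendix

**Projectors.** For an $m\times m$ matrix $S$, write $\det(tI-S)=\sum_ic_i(S)t^{m-i}$ and put $Q_j(S)=\sum_{i=0}^jc_i(S)S^{j-i}$. Suppose that $S$ is symmetric and positive semidefinite of rank $j$, and let $\pi_{\ker S}$ be the orthogonal projector onto its kernel. Diagonalizing $S$ gives

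$$Q_j(S)=c_j(S)\,\pi_{\ker S},\qquad(-1)^jc_j(S)>0. \tag{A.1}$$

**Counting Signs.** Given $m$ real polynomials of degree at most $\Delta\ge1$ in $\nu$ variables, the number of their sign vectors in $\{-1,0,1\}^m$ is at most

$$(8e\Delta m)^\nu. \tag{A.2}$$

This follows from Warren's theorem [19] on replacing each polynomial $P$ by the pair $P\pm\tau$ with small $\tau>0$.

Now put $\operatorname{sgn}0=1$, and let $H$ be the binary entropy function. If $V\subset\mathbb R^M$ is a subspace and $\dim V\le aM$, where $0<a\le1/2$, then [7, Chapter 13]

$$\#\{\operatorname{sgn}y:\ y\in V\}\le\sum_{i\le aM}\binom Mi\le2^{H(a)M}. \tag{A.3}$$

**Bounded Differences.** Let $\tau$ be a function of $K$ independent random variables that changes by at most $1$ when one variable is changed. McDiarmid's inequality [7, Chapter 9] states that

$$\mathbf P\{\tau\le\mathbf E\tau-t\}\le e^{-2t^2/K},\qquad t\ge0. \tag{A.4}$$

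**Sobolev Functions.** Every $f\in W_p^r$, $1\le p\le\infty$, has an extension to $\mathbb R^d$ supported in $(-2,2)^d$ with Sobolev norm at most $C$ [17, Chapter VI]. It also satisfies Jackson's inequality (see [8, Proposition 2.5]). We refer to both facts as (A.5):

$$\inf_{P\in\mathcal P_s}\|f-P\|_p\le Cs^{-r},\qquad s\ge1. \tag{A.5}$$

Let $\mathcal B$ be the tensor-product cardinal B-spline of degree $r+1$ in each variable. By the embedding $W_p^r\subset B^r_{p,\infty}$ and the spline decomposition of [5], the extension has an expansion in $L_p([-1,1]^d)$

$$f=\sum_{j\ge0}\ \sum_{i\in\mathbb Z^d,\ |i|_\infty\le C2^j}c_{j,i}\,\mathcal B(2^jx-i),\qquad|c_j|_p\le C2^{-j(r-d/p)}, \tag{A.6}$$

where $c_j=(c_{j,i})_i$.
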